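# Split Systems of Nonconvex Variational Inequalities and Fixed Point Problems under a Geodesic Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Chen, Pitea and Zhu for split systems on uniformly $r$-prox-regular sets rests on a contraction estimate, under which the first system alone determines the solution. We prove a strong convergence theorem in Hilbert spaces that needs neither strong monotonicity nor uniqueness. The operators are Lipschitz on bounded sets and satisfy a Minty-type condition along shortest curves, for which geodesic monotonicity suffices. The fixed point mappings are nearly asymptotically nonexpansive and satisfy a mild closedness condition. Suppose that the linear coupling has a local error bound with constant $\kappa$, and that an anchor is given at distance less than $r/\kappa$ from the solution set. Then an explicit projection scheme, started sufficiently late in its parameter sequence, converges strongly to the solution nearest to the anchor. In nonseparable spaces, no deterministic method has a larger guaranteed radius, and none covers all uniformly $L$-Lipschitz mappings for any $L>1$.

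**Keywords:** split problems; prox-regular sets; nonconvex variational inequalities; fixed point problems; geodesic monotonicity; strong convergence

**MSC:** 47H10; 49J40; 47J20; 47J25

## 1. Introduction

For a closed convex subset $C$ of a Hilbert space and an operator $F$, the variational inequality of Stampacchia [1] asks for $x\in C$ with
$$\langle Fx,z-x\rangle\ge0,\qquad \forall z\in C. \tag{1}$$
Censor, Gibali and Reich [2] linked two such problems by a bounded linear operator, and Kazmi [3] did the same for two systems. On a uniformly prox-regular set, (1) is replaced by the inclusion $0\in Fx+N_C(x)$, where $N_C$ is the proximal normal cone. Problems of this kind, with split or fixed point constraints, are studied in [4–6].

In 2019, Chen, Pitea and Zhu [6] introduced the split system of nonconvex variational inequalities (SSNVI). Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be uniformly prox-regular, and let $A,B\colon\mathcal H_1\to\mathcal H_2$ be bounded and linear. In its normal cone form, the SSNVI asks for $(x,y)\in C\times C$ such that
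$$\begin{cases}0\in\Phi_1(y,x)+x-\phi_1(y)+N_C(x),\\ 0\in\Phi_2(x,y)+y-\phi_2(x)+N_C(y),\end{cases}\tag{2}$$
while $u=Ax$ and $v=By$ belong to $Q$ and satisfy
$$\begin{cases}0\in\Psi_1(v,u)+u-\psi_1(v)+N_Q(u),\\ 0\in\Psi_2(u,v)+v-\psi_2(u)+N_Q(v).\end{cases}\tag{3}$$
Their Theorem 2 approximates a solution that is also fixed by a pair $(S_1,S_2)$ of nearly uniformly Lipschitz mappings. It assumes that all eight operators are strongly monotone and Lipschitz, with constants that turn (2) into the fixed point equation of a contraction. Consequently (2) has only one solution, and neither (3) nor $(S_1,S_2)$ has any influence on the answer.

We treat the case in which each of the three constraints may have a continuum of solutions, so that all three matter. Our main result is Theorem 3. It replaces strong monotonicity by a Minty-type condition along geodesics, and it has no smallness condition linking the Lipschitz constants. In exchange, it requires that the Lipschitz constants of the iterates of $S_i$ tend to $1$, that the linear coupling satisfy a local error bound, and that the anchor lie within an explicit distance of the solutions. Section 5 shows that none of these three requirements can be dropped in general Hilbert spaces. The scheme differs from that of [6] and must be started at a sufficiently large index. Remark 1 explains how the setting of [6] is recovered.

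Geodesically monotone problems have been studied on smooth manifolds, with methods that use the exponential map [7,8]. Halpern's iteration has been studied in spaces of curvature bounded above, with averages taken along geodesics [9]. Our sets may be nonsmooth and infinite-dimensional, and the algorithm uses only their metric projections; it never computes a geodesic. Local convergence of nonconvex projection methods is also known under regularity of the whole problem [10,11], whereas we assume no error bound for the variational inequalities or for the fixed point residual. The scheme combines Korpelevich's extragradient step [12], Halpern's anchor [13] and an exact penalty. We know of no earlier strong convergence theorem for the SSNVI with non-isolated solutions.

## 2. Preliminaries

Let $K$ be a nonempty closed subset of a real Hilbert space $\mathcal H$. A vector $\nu$ belongs to the proximal normal cone $N_K(x)$ if $\langle\nu,y-x\rangle\le c\|y-x\|^2$ for some $c$ and all $y\in K$.

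**Definition 1** ([14,15])**.** The set $K$ is uniformly $r$-prox-regular if
$$\langle\nu,y-x\rangle\le\frac{\|\nu\|}{2r}\|y-x\|^2,\qquad x,y\in K,\ \nu\in N_K(x).\tag{4}$$

Throughout, $K$ has this property with $0<r<\infty$. Convex sets have it for every $r$. It passes to finite products, whose normal cones and projections are computed by components. By (4), the graph of $N_K$ is closed.

**Proposition 1** ([14,15])**.** *Every $u$ with $\operatorname{dist}(u,K)<r$ has a unique nearest point $Pu\in K$, and $u-Pu\in N_K(Pu)$. For $\delta<r$, the map $P$ is $\frac r{r-\delta}$-Lipschitz on $\{u:\operatorname{dist}(u,K)\le\delta\}$.*

If $\delta=\operatorname{dist}(u,K)<r$, then (4) gives
$$\|u-y\|^2\ge\delta^2+(1-\delta/r)\|Pu-y\|^2,\qquad y\in K.\tag{5}$$
Moreover, for $x,y\in K$ and $t\in[0,1]$ with $t\|x-y\|<r$,
$$\operatorname{dist}((1-t)x+ty,K)\le\frac t{2r}\|x-y\|^2.\tag{6}$$
Indeed, let $u=(1-t)x+ty$. Apply (4) to the normal $u-Pu$ and the points $x,y$, and average. This yields $2r\delta\le\delta^2+t(1-t)\|x-y\|^2$, and it remains to use $\delta\le t\|x-y\|$.

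A *path* is a Lipschitz map from $[0,1]$ to $K$. Let $d(x,y)$ be the infimum of the lengths of paths from $x$ to $y$. Projecting the segment $[x,y]$ and using (6), we obtain
$$\|x-y\|\le d(x,y)\le\|x-y\|\left(1+\|x-y\|^2/r^2\right)\quad\text{if }\|x-y\|<r.\tag{7}$$

Shortest paths in such sets were studied by Canino [16] and Lytchak [17]. For their existence and uniqueness in Hilbert spaces, see [18]. We include a proof of the form that we need.

**Lemma 1.** *Let $\ell=d(y,p)<\pi r$. There is a unique path $\gamma$ from $y$ to $p$ with constant speed $\ell$. It is of class $C^{1,1}$, and for every path $\eta$,*
$$\|\gamma''\|\le\frac{\ell^2}r,\qquad\langle\gamma'',\eta-\gamma\rangle\le\frac{\ell^2}{2r^2}\|\eta-\gamma\|^2\qquad\text{a.e.}\tag{8}$$

**Proof.** Let $\gamma$ be any path from $y$ to $p$ with constant speed $\tilde\ell\le\pi r$. Let $\psi\colon[0,1]\to\mathcal H$ be Lipschitz and vanish at both ends. Suppose that $\operatorname{dist}(\gamma+t\psi,K)\le t\beta$ for small $t>0$, with $\beta$ continuous. The path $P(\gamma+t\psi)$ has speed at most $\|\gamma'+t\psi'\|/(1-t\beta/r)$. Hence
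$$\ell^2\le\tilde\ell^2+2t\int_0^1\left(\langle\gamma',\psi'\rangle+\tilde\ell^2\beta/r\right)+O(t^2),\tag{9}$$
where the constant depends only on $r$ and on bounds for $\beta$ and $\psi'$.

Take paths $\gamma_i$ from $y$ to $p$ with constant speeds $\ell_i\to\ell$. By (6), we may apply (9) to $\gamma_i$ with $\psi=\gamma_j-\gamma_i$ and $\beta=\|\psi\|^2/(2r)$, for $t$ in an interval independent of $i,j$. Since $2\langle\gamma_i',\psi'\rangle=\ell_j^2-\ell_i^2-\|\psi'\|^2$, Wirtinger's inequality gives
$$\Big(1-\frac{\ell_i^2}{\pi^2r^2}\Big)\int_0^1\|\psi'\|^2\le\frac{\ell_i^2-\ell^2}t+\ell_j^2-\ell_i^2+O(t).$$
Let $i,j\to\infty$ and then $t\to0$. Thus $(\gamma_i)$ is Cauchy in $W^{1,2}$, and its limit $\gamma$ has constant speed $\ell$. The same estimate proves uniqueness.

For this $\gamma$, (9) yields $\int\langle\gamma',\psi'\rangle\ge-(\ell^2/r)\int\beta$. Taking arbitrary $\psi$ and $\beta=\|\psi\|$ shows that $\gamma'$ has a weak derivative bounded by $\ell^2/r$. For the second inequality in (8), take $\psi=\chi(\eta-\gamma)$ and $\beta=\chi\|\eta-\gamma\|^2/(2r)$, where $\chi\ge0$ is a test function. □

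We call $\gamma$ the *geodesic* from $y$ to $p$ and write $\log_yp=\gamma'(0)$. Then $\|\log_yp\|=d(y,p)$, and (4) implies
$$\langle\nu,\log_yp\rangle\le0,\qquad\nu\in N_K(y).\tag{10}$$

We also use Sturm's comparison. If $\varphi\in C^{1,1}[0,1]$, $0<\theta<\pi$ and $\varphi''+\theta^2\varphi\le0$ a.e., then integration against $\sin(\theta(1-s))$ gives
$$\varphi(1)\le\varphi(0)\cos\theta+\varphi'(0)\frac{\sin\theta}\theta.\tag{11}$$
At $\theta=0$, both $\theta/\sin\theta$ and $\theta\cot\theta$ are read as $1$.

The next lemma is a law of cosines in which one side is an ordinary chord. This is what allows us to analyze metric projections in the distance $d$.

**Lemma 2.** *If $x,y,p\in K$ and $\theta=d(y,p)/r<\pi$, then*
$$d(x,p)^2\ge d(y,p)^2-2\langle\log_yp,x-y\rangle+\theta\cot\theta\,\|x-y\|^2.\tag{12}$$

**Proof.** The case $\theta=0$ is clear. Otherwise, let $\gamma$ be the geodesic from $y$ to $p$, let $\eta$ be a path from $x$ to $p$, and put $\psi=\eta-\gamma$. Integration by parts and (8) give
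$$\int_0^1\|\eta'\|^2\ge d(y,p)^2-2\langle\log_yp,x-y\rangle+\int_0^1\left(\|\psi'\|^2-\theta^2\|\psi\|^2\right).$$
For $q(s)=\theta\cot(\theta(1-s))$ we have $q'=\theta^2+q^2$. The last integrand therefore equals $\|\psi'+q\psi\|^2-(q\|\psi\|^2)'$. Since $q\|\psi\|^2\to0$ as $s\to1$, its integral is at least $q(0)\|x-y\|^2$. Take the infimum over paths $\eta$ of constant speed. □

**Lemma 3.** *Let $p\in K$, $a\in\mathcal H$ and $\|p-a\|^2\le r^2-\sigma$ with $\sigma>0$. Then $d(Pa,p)\le r\theta_\sigma$, where $\theta_\sigma=\arccos\frac{\sigma}{2r^2}<\frac\pi2$.*

**Proof.** Put $y=Pa$ and $\delta=\|a-y\|$. By (5),
$$\|y-p\|^2\le\frac{r(r^2-\sigma-\delta^2)}{r-\delta}\le2r^2-\sigma.$$
By (6), applied from the nearer endpoint, the segment $[y,p]$ lies within $r/2$ of $K$. Projecting it shows that $\theta:=d(y,p)/r\le2\sqrt2<\pi$. Along the geodesic from $y$ to $p$, the function $\varphi=r^2-\frac12\|\gamma-y\|^2$ satisfies $\varphi''+\theta^2\varphi\le0$, by (8) with $\eta\equiv y$. Now (11) gives $\sigma/2\le\varphi(1)\le r^2\cos\theta$. □

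## 3. Split Systems of Nonconvex Variational Inequalities

Choose a finite $r$ for which both $C$ and $Q$ are uniformly $r$-prox-regular, and let $S_1,S_2\colon C\to C$. Put $K=C\times C\times Q\times Q$, with the Hilbert product norm. For $w=(x,y,u,v)$, let $Fw$ consist of the four single-valued expressions in (2) and (3), and set
$$Sw=(S_1x,S_2y,u,v),\qquad Ew=\frac{(Ax-u,\;By-v)}{\sqrt{1+\max\{\|A\|,\|B\|\}^2}}.$$
Define
$$\Gamma_0=\{w\in K:0\in Fw+N_K(w),\ Sw=w\},\qquad\Gamma=\Gamma_0\cap\ker E.$$
Then $(x,y)$ solves the SSNVI and is fixed by $(S_1,S_2)$ exactly when $(x,y,Ax,By)\in\Gamma$.

The product structure is not used in the proofs of Theorems 1–3. They apply to any uniformly $r$-prox-regular $K$, maps $F\colon K\to\mathcal H$ and $S\colon K\to K$, and linear $E$ with $\|E\|\le1$.

Fix an *anchor* $a\in\ker E$, that is, $a=(x_0,y_0,Ax_0,By_0)$. It need not lie in $K$. Write $\operatorname{res}(y)=\operatorname{dist}(0,Fy+N_K(y))$ for $y\in K$. We make two assumptions.

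**(A1)** $F$ is Lipschitz on bounded subsets of $K$. There is a nondecreasing function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$ such that
$$\langle Fx,\log_xy\rangle\le\omega(\operatorname{res}(y))\tag{13}$$
whenever $x,y\in K$, $\|y-a\|<r$ and $d(x,y)<\pi r/2$.

**(A2)** $S$ is nearly asymptotically nonexpansive [19]: there are $1\le L_j\to1$ and $0\le b_j\to0$ with
$$\|S^jx-S^jy\|\le L_j(\|x-y\|+b_j),\qquad x,y\in K.\tag{14}$$
In addition, $S^jy\to y$ implies $Sy=y$.

The last implication holds if some power $S^m$ is continuous, because then $S^my=y$ and $Sy=S^{mj+1}y\to y$. Assumption (A2) passes from $S_1,S_2$ to $S$. The constant $L=\sup_jL_j$ may be arbitrarily large.

Geodesics minimize $\int\|\gamma'\|^2$, which is additive over factors. Hence (13) may be checked separately for (2) and (3), for instance by the following criteria.

**Proposition 2.** *Let $F$ be Lipschitz on bounded subsets of $K$. Each of the following implies (A1).*

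*(i) $F$ is geodesically monotone on the pairs occurring in (A1), that is, $\langle Fx,\log_xy\rangle+\langle Fy,\log_yx\rangle\le0$. For convex $K$ this holds for every monotone $F$.*

*(ii) On $\{w\in K:\|w-a\|\le3r\}$, the operator $F$ is $\mu$-strongly monotone and $\|F\|\le\mu r$.*

*(iii) $\dim\mathcal H<\infty$, and $\langle Fx,\log_xy\rangle\le0$ whenever $\operatorname{res}(y)=0$, $\|y-a\|\le r$ and $d(x,y)\le\pi r/2$.*

**Proof.** (i) By (10), $\langle Fy,\log_yx\rangle\ge-\frac{\pi r}2\operatorname{res}(y)$.

(ii) By (8), the derivative of $\langle F\gamma,\gamma'\rangle$ along the geodesic from $y$ to $x$ is at least $\mu\ell^2-\mu r\ell^2/r=0$ almost everywhere. Thus (i) holds.

(iii) If (A1) fails, there are admissible pairs $(x_i,y_i)$ with $\operatorname{res}(y_i)\to0$ and $\langle Fx_i,\log_{x_i}y_i\rangle\ge\eta>0$. By (8), a subsequence of their geodesics converges in $C^1$. By (7), the limit is the geodesic between its endpoints $x,y$. Since $\operatorname{res}(y)=0$, this contradicts (iii). □

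We assume (A1) and (A2) for the rest of this section. First we transfer (14) to the distance $d$. Put $\tau_j=L_j-1+\sqrt{b_j}$.

**Lemma 4.** *As $j\to\infty$, we have $d(S^jx,S^jy)\le d(x,y)+O(\tau_j)$, uniformly for $d(x,y)<\pi r$.*

**Proof.** Cut the geodesic, of length $\ell$, into $m$ equal arcs. The images of consecutive division points are at distance at most $c=L_j(\ell/m+b_j)$. If $c<r$, then (7) gives
$$d(S^jx,S^jy)\le L_j(\ell+mb_j)(1+c^2/r^2).$$
Take $m=\lceil b_j^{-1/2}\rceil$ if $b_j>0$, and let $m\to\infty$ otherwise. □

Put $\Delta_m(y)=\max_{m\le j\le2m}\|S^jy-y\|$. A sequence $(y_i)$ in $K$ is called *approximating* if $\operatorname{res}(y_i)\to0$ and $\Delta_{m_i}(y_i)\to0$ for some integers $m_i\to\infty$. From (14) we obtain
$$|\Delta_m(x)-\Delta_m(y)|\le(1+L)\|x-y\|+L\sup_{j\ge m}b_j,\tag{15}$$
$$\|S^jy-y\|\le(1+L)\Delta_m(y)+Lb_j,\qquad1\le j\le2m.\tag{16}$$
For $j\le m$, (16) follows by comparing $S^jy$ with $S^{j+m}y$; for larger $j$ it is immediate.

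If an approximating sequence converges to $y$, then $0\in Fy+N_K(y)$. Also, (14) and (16) give $\|S^jy-y\|\le2Lb_j$ for all $j$. Hence $y\in\Gamma_0$. In particular, $\Gamma_0$ and $\Gamma$ are closed.

For a penalty parameter $\rho\ge0$ and a vector $e$ with $\|e\|\le1$, define
$$G(w)=r^2-\rho^2-\|w-a\|^2-2\rho\|Ew\|,$$
$$G_e(w)=r^2-\rho^2-\|w-a\|^2-2\rho\langle e,Ew\rangle.$$
Let $e(w)=Ew/\|Ew\|$, with $e(w)=0$ if $Ew=0$. Then $G\le G_e$ and $G(w)=G_{e(w)}(w)$.

**Lemma 5.** *Let $\gamma$ be the geodesic from $y$ to $p$, with $\theta=d(y,p)/r<\pi$. For $\|e\|\le1$ and $s\in(0,1)$,*
$$2\langle y-a+\rho E^*e,\log_yp\rangle\le\frac\theta{\sin\theta}\big(G_e(y)\cos\theta-G(p)\big),\tag{17}$$
$$G(\gamma(s))\sin\theta\ge G(y)\sin((1-s)\theta)+G(p)\sin(s\theta).\tag{18}$$

**Proof.** We may assume $\theta>0$. Put $a_e=a-\rho E^*e$. Since $Ea=0$ and $\|E^*e\|\le1$, the function $G_e$ equals $r^2-\|\cdot-a_e\|^2$ minus a nonnegative constant. By (8), $\varphi=G_e\circ\gamma$ satisfies
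$$\varphi''\le\theta^2\left(-2r^2+2r\|\gamma-a_e\|\right)\le-\theta^2\left(r^2-\|\gamma-a_e\|^2\right)\le-\theta^2\varphi.$$
Thus (11) gives (17).

Next apply (17) at $z=\gamma(s)$ with $e=e(z)$, once toward $y$ and once toward $p$. Here $\log_zy=-s\gamma'(s)$ and $\log_zp=(1-s)\gamma'(s)$. Divide the two inequalities by $s$ and $1-s$, respectively, and add them. This gives (18). □

Weak limits need not belong to $K$, so the usual demiclosedness argument is unavailable. The next lemma takes its place.

**Lemma 6.** *Let $(y_i)$ and $(y_i')$ be approximating sequences on which $G\ge\sigma'>0$. Then $d(y_i,y_i')\le2r\theta_{\sigma'}<\pi r$. If $z_i$ is the midpoint of the geodesic from $y_i$ to $y_i'$, then $\|z_i-x_i\|\to0$ for some approximating sequence $(x_i)$.*

**Proof.** The first claim follows from Lemma 3 and the triangle inequality through $Pa$. Put $D_i=d(y_i,y_i')/2$. Fix $\bar\theta\in(\theta_{\sigma'},\pi/2)$ and $c=\bar\theta\cot\bar\theta>0$.

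By (16), the smaller of the two indices $m_i$ serves for both sequences. Lemma 4 and (7) then show that $d(S^jz_i,y_i)$ and $d(S^jz_i,y_i')$ are at most $D_i+o(1)$, uniformly for $m_i\le j\le2m_i$. Apply (12) at $z_i$ toward $y_i$ and toward $y_i'$, with $x=S^jz_i$, and add. The linear terms cancel, so
$$2c\,\Delta_{m_i}(z_i)^2\le2(D_i+o(1))^2-2D_i^2\to0.$$

The sequence $(z_i)$ is bounded. Hence, for a small $\lambda>0$ independent of $i$, the map $x\mapsto P(z_i-\lambda Fx)$ is a contraction of $\{x\in K:\|x-z_i\|\le r\}$ into itself. Its fixed point $x_i$ satisfies $\|x_i-z_i\|=O(\lambda)$. Fix $\lambda$ so small that $d(x_i,z_i)\le r(\bar\theta-\theta_{\sigma'})$. We have
$$v_i:=(z_i-x_i)/\lambda\in Fx_i+N_K(x_i).$$

One of $y_i,y_i'$, call it $\hat y_i$, satisfies $D_i\le d(x_i,\hat y_i)\le r\bar\theta$. By (12) at $x_i$, together with (10) and (13),
$$D_i^2=d(z_i,\hat y_i)^2\ge D_i^2-2\lambda\,\omega(\operatorname{res}(\hat y_i))+c\lambda^2\|v_i\|^2.$$
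Thus $v_i\to0$. It follows that $\|x_i-z_i\|\to0$ and $\operatorname{res}(x_i)\to0$. Finally, $\Delta_{m_i}(x_i)\to0$ by (15). □

**Theorem 1.** *Assume (A1), (A2) and $\sigma:=\sup_{\Gamma_0}G>0$. Then $G$ has a unique maximizer $p$ on $\Gamma_0$. Moreover, $\limsup_iG(y_i)\le\sigma$ for every approximating sequence $(y_i)$.*

**Proof.** For $\varepsilon>0$, take the supremum of $G$ over all $y\in K$ such that $\operatorname{res}(y)\le\varepsilon$ and $\Delta_m(y)\le\varepsilon$ for some $m\ge1/\varepsilon$. As $\varepsilon\downarrow0$, these suprema decrease to some $\sigma^*\in[\sigma,r^2]$. Every approximating sequence satisfies $\limsup G\le\sigma^*$, and some approximating sequence satisfies $G\to\sigma^*$.

Let $(y_i)$ and $(y_i')$ both be of the latter kind, with midpoints $z_i$ for large $i$. Lemma 6 gives $\limsup G(z_i)\le\sigma^*$, whereas (18) gives
$$2G(z_i)\cos\frac{d(y_i,y_i')}{2r}\ge G(y_i)+G(y_i')\to2\sigma^*.$$
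Therefore $d(y_i,y_i')\to0$.

Applying this to pairs of subsequences shows that $(y_i)$ is Cauchy. Its limit $p$ lies in $\Gamma_0$ and has $G(p)=\sigma^*$, so $\sigma^*=\sigma$. Applying it to constant sequences gives uniqueness. □

To ensure that $Ep=0$, we use the following condition on the linear coupling.

**(A3)** There is $\kappa>1$ such that $R:=\operatorname{dist}(a,\Gamma)<r/\kappa$, and every $q\in\Gamma$ with $\|q-a\|<r/\kappa$ has a neighborhood $U$ on which
$$\operatorname{dist}(w,\Gamma)\le\kappa\|Ew\|,\qquad w\in\Gamma_0\cap U.\tag{19}$$

The neighborhoods may be arbitrarily small. Only points that already solve both systems and the fixed point equation are tested in (19).

**Theorem 2.** *Assume (A1)–(A3), and let $\rho=r\sqrt{1-\kappa^{-2}}$. Then $\sigma>0$, and the point $p$ of Theorem 1 is the unique point of $\Gamma$ nearest to $a$.*

**Proof.** On $\Gamma$ we have $G=r^2/\kappa^2-\|\cdot-a\|^2$. Thus $\sigma>0$, and it suffices to show that $p\in\Gamma$.

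Fix $R'\in(R,r/\kappa)$ and $\kappa'>\kappa$ with $R'\sqrt{\kappa'^2-1}\le\rho$. Given $\varepsilon>0$, Ekeland's variational principle [20] provides $q\in\Gamma$ with $\|q-a\|<R'$ and
$$G(q')\le G(q)+\varepsilon\|q'-q\|,\qquad q'\in\Gamma.$$

Let $w\in\Gamma_0$ be close to $q$. By (19), there is $q'\in\Gamma$ with $\|w-q'\|\le\kappa'\|Ew\|\le\kappa'\|w-q\|$. In particular, $\|q'-a\|\le R'$. The component of $w-q'$ orthogonal to $\ker E$ has norm at least $\|Ew\|$. Its component in $\ker E$ therefore has norm at most $\sqrt{\kappa'^2-1}\,\|Ew\|$. As $q'-a\in\ker E$, we get $\|w-a\|^2\ge\|q'-a\|^2-2\rho\|Ew\|$. Hence
$$G(w)\le G(q')\le G(q)+\varepsilon(1+\kappa')\|w-q\|.\tag{20}$$

Suppose $q\ne p$. Since $G(q),G(p)>0$, Lemma 6 gives $\theta=d(q,p)/r<\pi$. By (18), $G$ is positive on the geodesic $\gamma$ from $q$ to $p$. Lemma 6, applied repeatedly to constant sequences, shows that $\gamma(2^{-i})\in\Gamma_0$ for all $i$. Insert these points in (18) and (20), and let $i\to\infty$. We obtain
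$$\varepsilon(1+\kappa')r\ge\frac{\sigma-G(q)\cos\theta}{\sin\theta}\ge\sigma\min\{1,\tan(\theta/2)\},$$
where the last step uses $0<G(q)\le\sigma$. Thus $q\to p$ as $\varepsilon\to0$. Since $\Gamma$ is closed, $p\in\Gamma$. □

## 4. Iterative Algorithm

Choose positive numbers $\alpha_n,\lambda_n\to0$ and positive integers $m_n\to\infty$ with
$$\sum_n\alpha_n=\infty,\qquad\lambda_n^3=o(\alpha_n),\qquad\alpha_n=o(\lambda_n^2),\qquad\sup_{j\ge m_n}\tau_j=o(\alpha_n).\tag{21}$$
For example, take $\alpha_n=1/n$ and $\lambda_n=n^{-2/5}$. Suitable $m_n$ always exist because $\tau_j\to0$.

Starting at an index $n_1$ with $w_{n_1}=Pa$, compute
$$\begin{cases}
j_n\in\operatorname*{argmax}_{m_n\le j\le2m_n}\|S^jw_n-w_n\|,\\[2pt]
f_n=P\big(\tfrac34w_n+\tfrac14S^{j_n}w_n\big),\\[2pt]
g_n=P(f_n-\lambda_nFf_n),\\[2pt]
w_{n+1}=P\big(f_n-\lambda_nFg_n-\alpha_n(f_n-a+\rho E^*e(f_n))\big).
\end{cases}\tag{22}$$
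For the SSNVI, each application of $P$ consists of projections onto $C$ and $Q$.

**Theorem 3.** *Assume (A1), (A2) and (21), and let $\rho\ge0$ be such that $\sigma=\sup_{\Gamma_0}G>0$. Then there is $n_0$ such that, for every $n_1\ge n_0$, scheme (22) is well defined and $w_n$ converges strongly to the unique maximizer $p$ of $G$ on $\Gamma_0$. The condition $\sigma>0$ holds in each of the following cases.*

*(i) If (A3) holds and $\rho=r\sqrt{1-\kappa^{-2}}$, then $p=(x^*,y^*,Ax^*,By^*)$ is the point of $\Gamma$ nearest to $a$. In particular, $(x^*,y^*)$ solves the SSNVI, $S_1x^*=x^*$ and $S_2y^*=y^*$.*

*(ii) If $\Gamma\neq\emptyset$ and $R=\operatorname{dist}(a,\Gamma)$ satisfies $R^2+\rho^2<r^2$, then, without any error bound,*
$$\|Ep\|\le\sqrt{\rho^2+R^2}-\rho.$$

**Proof.** Fix $\bar\theta\in(\theta_\sigma,\pi/2)$, and put $c=\bar\theta\cot\bar\theta$ and $D_n=d(w_n,p)$. By Lemma 3, $D_{n_1}\le r\theta_\sigma$.

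In Steps 1 and 2, $n$ is large and $w_n$ is any point of $K$ with $D_n\le r\theta_\sigma$. All thresholds and error terms are uniform over such points.

*Step 1: the fixed point step.* Put $t_n=S^{j_n}w_n$. Lemma 4 and (21) give
$$d(t_n,p)\le D_n+\delta_n<r\bar\theta,\qquad 0\le\delta_n=o(\alpha_n).$$
Thus $\|t_n-w_n\|<\pi r$. The points $u_s=(1-s)w_n+st_n$, $0\le s\le\frac14$, therefore lie within $\pi r/4<r$ of $K$. So $Pu_s$ is defined, and $d(Pu_s,p)$ is continuous in $s$.

Suppose that $d(Pu_s,p)\le r\bar\theta$. Apply (12) at $Pu_s$ with $x=w_n$ and with $x=t_n$, and average with weights $1-s$ and $s$. Since $u_s-Pu_s\in N_K(Pu_s)$, (10) gives
$$d(Pu_s,p)^2+c\,s(1-s)\|t_n-w_n\|^2\le(D_n+\delta_n)^2.$$
Hence $d(Pu_s,p)$ never reaches $r\bar\theta$, and the estimate holds up to $s=\frac14$:
$$d(f_n,p)^2\le D_n^2-\tfrac{3c}{16}\Delta_{m_n}(w_n)^2+o(\alpha_n).\tag{23}$$

*Step 2: the extragradient step.* The points $f_n$ lie in a fixed bounded set. The remaining two projections are thus taken within $r/2$ of $K$, where $P$ is $2$-Lipschitz. Since $\alpha_n=o(\lambda_n^2)$,
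$$\|g_n-f_n\|=O(\lambda_n),\qquad\|w_{n+1}-g_n\|=O(\lambda_n^2).\tag{24}$$
In particular, $\theta_n:=D_{n+1}/r\le\bar\theta$.

Put $\xi_n=\log_{w_{n+1}}p$. By (10),
$$\langle\xi_n,f_n-w_{n+1}\rangle\le\lambda_n\langle\xi_n,Fg_n\rangle+\alpha_n\langle\xi_n,f_n-a+\rho E^*e(f_n)\rangle.$$
Condition (13) with $y=p$ gives $\langle\xi_n,Fw_{n+1}\rangle\le0$. By (24), the first term on the right is therefore at most $O(\lambda_n^3)$. For the second term, use (17) at $w_{n+1}$ with $e=e(f_n)$. By (24), replacing $w_{n+1}$ by $f_n$ in $w_{n+1}-a$ and in $G_e(w_{n+1})$ costs $O(\lambda_n)$. Also,
$$\|f_n-w_{n+1}\|^2\ge\|f_n-g_n\|^2-O(\lambda_n^3).$$

Now apply (12) at $w_{n+1}$ with $x=f_n$, and use (23) and $\lambda_n^3=o(\alpha_n)$. We obtain
$$\begin{aligned}D_{n+1}^2\le{}&D_n^2-\tfrac{3c}{16}\Delta_{m_n}(w_n)^2-c\|f_n-g_n\|^2\\&+\alpha_n\Big[\frac{\theta_n}{\sin\theta_n}\big(G(f_n)\cos\theta_n-\sigma\big)+\varepsilon_n\Big],\end{aligned}\tag{25}$$
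where $\varepsilon_n\to0$ does not depend on $w_n$.

*Step 3: invariance.* Choose $n_0$ so that Steps 1 and 2 apply and $\varepsilon_n<\sigma/2$ for all $n\ge n_0$. Suppose that $D_n\le r\theta_\sigma<D_{n+1}$ for such an $n$. Then
$$G(f_n)\cos\theta_n\le r^2\cos\theta_\sigma=\sigma/2.$$
The bracket in (25) is thus negative, so $D_{n+1}<D_n$, a contradiction. By induction, the scheme is well defined and (25) holds for all $n\ge n_1$.

*Step 4: convergence.* Fix $\eta\in(0,\pi/2)$. We claim that there is $\beta>0$ such that, for all large $n$,
$$D_{n+1}\ge r\eta\quad\Longrightarrow\quad D_{n+1}^2\le D_n^2-\beta\alpha_n.\tag{26}$$

Otherwise, along a subsequence, $\theta_n\ge\eta$ and $D_{n+1}^2\ge D_n^2-o(\alpha_n)$. The bracket in (25) is bounded above, so along this subsequence
$$\Delta_{m_n}(w_n)^2+\|f_n-g_n\|^2=O(\alpha_n)=o(\lambda_n^2).$$
The definition of $g_n$ then gives
$$\operatorname{res}(g_n)\le\|(f_n-g_n)/\lambda_n+Fg_n-Ff_n\|\to0.$$
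Moreover, $\|f_n-w_n\|\le\frac12\Delta_{m_n}(w_n)\to0$, so $\Delta_{m_n}(g_n)\to0$ by (15). This subsequence of $(g_n)$ is therefore approximating. Theorem 1 yields $\limsup G(f_n)\le\sigma$ along it. The bracket in (25) then has upper limit at most $-\sigma(1-\cos\eta)<0$, contrary to the choice of the subsequence. This proves (26).

Since $\sum\alpha_n=\infty$, (26) forces $D_n<r\eta$ for arbitrarily large $n$. It also shows that, for large $n$, $D_n<r\eta$ implies $D_{n+1}<r\eta$. Hence $\|w_n-p\|\le D_n\to0$.

Assertion (i) now follows from Theorem 2. In case (ii), $\sigma\ge r^2-\rho^2-R^2>0$, so $\|p-a\|^2+2\rho\|Ep\|\le R^2$. The stated bound follows because $\|Ep\|\le\|p-a\|$. □

**Remark 1.** Under the hypotheses of [6, Theorem 2], the proof of [6, Theorem 1] shows that
$$\Pi(x,y)=\big(P_C(\phi_1(y)-\Phi_1(y,x)),\ P_C(\phi_2(x)-\Phi_2(x,y))\big)$$
is a contraction of $C\times C$ whose fixed point $z^*$ is the only solution of (2). That proof uses the estimates on $\Phi_i$ uniformly in the second argument. Since a common solution is assumed to exist, it must be $z^*$.

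This is the case $K=C\times C$, $F=0$, $E=0$, $\rho=0$, $S=\Pi$ of Theorem 3. For any $z\in C\times C$, the anchor $a=\Pi^mz$ is admissible once $m$ is large. Here Banach's principle already suffices, and no condition on $\Psi_i$, $\psi_i$ or $S_i$ is needed. The new content of Theorem 3 lies in the case where (2) does not determine the solution.

## 5. Examples

We begin with a problem whose limit can be found exactly and in which every constraint is needed.

**Example 1.** Let $C$ be the unit sphere of $\mathbb R^6$, let $Q=\mathbb R$, and take $r=1$. Put $Jx=(-x_2,x_1,0,0,0,0)$ and $Ax=Bx=x_4$. Let $S_1=S_2$ change the sign of the third coordinate. Let $\phi_i,\psi_i$ be identity maps, and set
$$\Phi_1(y,x)=y-x+Jx,\quad\Phi_2(x,y)=x-y+Jy,\quad\Psi_1(v,u)=v,\quad\Psi_2(u,v)=u.$$
Then $F(x,y,u,v)=(Jx,Jy,u,v)$. Since $J$ is skew, $\langle J\gamma,\gamma'\rangle$ is constant along great circles. Thus Proposition 2(i) applies, and (A2) is clear.

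In both $x$ and $y$, system (2) forces the first two coordinates to vanish. The fixed point condition removes the third coordinate, and (3) removes the fourth. Hence $\Gamma$ is a two-dimensional torus, and [6, Theorem 2] does not apply.

On $\Gamma_0$ we have $\operatorname{dist}(w,\Gamma)^2\le2(x_4^2+y_4^2)=4\|Ew\|^2$, so (19) holds with $\kappa=2$. Theorem 3(i) applies with $\rho=\sqrt3/2$ to every anchor at distance less than $1/2$ from $\Gamma$. The limit is obtained by setting the first four coordinates of $x_0$ and $y_0$ to zero and normalizing both vectors.

We next show that the restrictions in Theorem 3 are not caused by our scheme. A *deterministic method* knows $K,F,E,a$ and all constants. It evaluates $S$ at a sequence of adaptively chosen points and produces a sequence of outputs.

**Proposition 3.** *In each of the following cases there is a family of split systems in a nonseparable Hilbert space, with $F=0$ and $\operatorname{dist}(a,\Gamma)=R$, on which no deterministic method succeeds. More precisely, for each method there is a member of the family on which all outputs are at distance at least $R$ from $\Gamma$.*

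*(i) The numbers $r>0$, $\kappa>1$ and $R\in(r/\kappa,r)$ are arbitrary, $K$ is uniformly $r$-prox-regular, $S$ is an isometry, and (19) holds near every point of $\Gamma$.*

*(ii) The numbers $L>1$ and $R>0$ are arbitrary, $K$ is convex, all powers of $S$ are $L$-Lipschitz, and (19) holds on $\Gamma_0$ with $\kappa$ depending only on $L$.*

**Proof.** Let $\mathcal H_0$ be nonseparable. Take $\mathcal H_1=\mathcal H_0\times\mathbb R$, $Q=\{0\}\subset\mathbb R$, $B=0$ and $S_2=I$. The anchor has $x_0=0$ and a fixed $y_0\in C$. The families are indexed by the unit vectors $e\in\mathcal H_0$.

(i) Put $h=\sqrt{r^2-R^2}$, and let $C$ be the sphere of radius $r$ centered at $(0,-h)$. Define
$$A(\xi,t)=Mt,\qquad S_1(\xi,t)=(2\langle\xi,e\rangle e-\xi,\ t).$$
The fixed points of $S_1$ in $C$ form a circle, which meets $\ker A$ at $(\pm Re,0)$. As $w\in\Gamma_0\setminus\Gamma$ approaches $\Gamma$,
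$$\frac{\operatorname{dist}(w,\Gamma)}{\|Ew\|}\to\frac rR\sqrt{1+M^{-2}}.$$
This limit is less than $\kappa$ when $M$ is large. For $\xi\perp e$, the value $S_1(\xi,t)=(-\xi,t)$ does not depend on $e$.

(ii) Let $C=\mathcal H_1$ and $\beta=\sqrt{L^2-1}$. Define
$$A(\xi,t)=t,\qquad S_1(\xi,t)=\big(\xi,\ \beta(R-\langle\xi,e\rangle)\big).$$
This map is idempotent and $L$-Lipschitz. The solutions are given by $\langle\xi,e\rangle=R$ and $t=0$, and (19) holds with $\kappa=\sqrt2L/\beta$. For $\xi\perp e$, the value $S_1(\xi,t)=(\xi,\beta R)$ does not depend on $e$.

In either case, run the method and answer every query by the formula that does not involve $e$. There are countably many queries and outputs, so some unit vector $e$ is orthogonal to all their $\xi$-components. For this $e$ all the answers are correct. Every output has $\langle\xi,e\rangle=0$, whereas every solution has $|\langle\xi,e\rangle|=R$. □

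Part (i) shows that the radius $r/\kappa$ cannot be enlarged. Letting $\kappa\to\infty$ shows that no positive radius works without a bound on $\kappa$. Part (ii) shows that $L_j\to1$ cannot be replaced by $L_j\le L$ for any $L>1$.

The estimate of Theorem 3(ii) is also sharp in the limit. In the run constructed for (i), any limit of the outputs that belongs to $\Gamma_0$ has $\xi=0$, and hence
$$\|Ew\|\ge\frac{r-h}{\sqrt{1+M^{-2}}}.$$
This tends to $r-h$ as $M\to\infty$. The bound of Theorem 3(ii) tends to the same value as $\rho\uparrow h$.

## 6. Conclusions

We obtained strong convergence for split systems of nonconvex variational inequalities with fixed point constraints, without strong monotonicity or uniqueness. Under (A1)–(A3), the explicit scheme (22), started at a sufficiently large index, selects the solution nearest to the anchor. The radius $r/\kappa$ and the condition $L_j\to1$ are optimal for deterministic methods in general Hilbert spaces. The starting index depends on the data, and we have not established a rate of convergence.
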